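\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\qbin}[2]{\begin{bmatrix}{#1}\\ {#2}\end{bmatrix}_q}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}

\title{Random Chain Complexes in High Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

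\begin{document}
\begin{abstract}
Catanzaro and Zabka build a random chain complex by choosing each boundary
matrix uniformly among those that compose to zero with the previous one. We ask
what such a complex looks like in high degree, when every chain module is free
of the same large rank $n$ over a fixed finite commutative local ring with
residue field $\Fq$. Over a field, or a chain ring such as $\Z/p^k$, the complex
reaches an equilibrium after order $q^{n/2}$ degrees. Its total homology grows
logarithmically until then and linearly afterwards, at a rate given by a
quotient of theta series. Over Gorenstein rings whose maximal ideal has cube
zero, the density of degrees with nonzero homology is of order $q^{-n/2}$, is of
order $1/n$, or tends to $1$, according as the embedding dimension is at most
$1$, equal to $2$, or at least $3$.
\end{abstract}
\maketitle

\section{Introduction}

Random topology began with the random graphs of Erd\H{o}s and R\'enyi~\cite{ER}
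and moved to higher dimensions with the random simplicial complexes of Linial
and Meshulam~\cite{LM}. Catanzaro and Zabka~\cite{CZ} proposed to discard the
space and randomize the chain complex itself. Their complex is built one
boundary map at a time and never terminates, but their limit theorem concerns a
fixed degree. In this paper we ask what happens as the degree grows. Does the
complex forget that it has a bottom, how long does this take, and how much
homology does it carry afterwards?

Let $R$ be a finite commutative local ring with maximal ideal $\fm$ and residue
field $\Fq$. For a finite $R$-module $M$, write $\ell(M)=\log_q|M|$ for its
length and $d(M)=\dim M/\fm M$ for its minimal number of generators. The
\emph{embedding dimension} of $R$ is $e=d(\fm)$. If $e\le1$, then $R$ is a
\emph{chain ring}; examples are $\Fq$, $\Z/p^k$ and $\Fq[x]/(x^k)$. The ring is
\emph{Gorenstein} if its socle $\soc R=\{x: x\fm=0\}$ has length one. Chain
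rings are Gorenstein.

Fix $n\ge1$. The \emph{uniform random chain complex of rank $n$} is
\[
  \cdots\xrightarrow{A_3}R^n\xrightarrow{A_2}R^n\xrightarrow{A_1}R^n ,
\]
where $A_0=0$ and, given $A_0,\dots,A_m$, the matrix $A_{m+1}$ is uniform among
the $n\times n$ matrices with $A_mA_{m+1}=0$. For $R=\Fq$ this is the model
analyzed in~\cite{CZ}, with constant dimensions. Put
\[
  Z_m=\ker A_m,\qquad B_m=\im A_{m+1},\qquad H_m=Z_m/B_m,\qquad
  \beta_m=\ell(H_m).
\]
Over a field, $\beta_m$ is the $m$-th Betti number, and \cite[Theorem~B]{CZ}
shows that $\bP[\beta_m=0]\to1$ as $q\to\infty$ with $m$ and $n$ fixed. In that
limit the matrices are alternately invertible and zero. We keep $R$ fixed
instead.

\subsection*{Main Results}
The matrices $A_m$ form a finite Markov chain. It is irreducible and aperiodic,
because every matrix can be followed by $0$ and $0$ can be followed by every
matrix. We write $\bP_\infty$ for the law of its stationary version, the
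\emph{equilibrium}, and set
\[
  p_n=\lim_{m\to\infty}\bP[H_m\ne0]=\bP_\infty[H_0\neq0].
\]
By the ergodic theorem, $p_n$ is almost surely the density of the set of degrees
with nonzero homology.

Throughout, $t=1/q$ and $(t)_j=\prod_{i=1}^j(1-t^i)$, with $1/(t)_j=0$ for
$j<0$. We also write $(u;t)_\infty=\prod_{i\ge0}(1-ut^i)$. For a submodule
$K\subseteq R^n$, let $K^\perp$ be its annihilator under the dot product.
Finally, let
\[
  g(M)=(t)_n/(t)_{n-d(M)} ,
\]
which is the probability that $n$ random elements generate $M$. Our first result
identifies the equilibrium.

\begin{bigthm}\label{thm:A}
The limiting law of $(A_m,A_{m+1})$ as $m\to\infty$ is uniform on
$\{(A,A'):AA'=0\}$ for every $n$ if and only if $R$ is Gorenstein. In that case
$\bP_\infty[Z_m=K]$ is proportional to $g(K^\perp)$, and
\begin{equation}\label{eq:pn}
  p_n=\frac{\sum_K g(K^\perp)\,(1-g(K))}{\sum_K g(K^\perp)},
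\end{equation}
where the sums run over all submodules of $R^n$.
\end{bigthm}

For a chain ring of length $k$, put $h=k+2$ and
\[
  \Theta_s=\sum_{y\in\Z+n/2}(2hy+s)\,t^{hy^2+sy},\qquad
  \kappa=\frac{\Theta_2}{(q-1)\,\Theta_1}.
\]
These numbers depend on $n$ only through its parity.

\begin{bigthm}\label{thm:B}
Let $R$ be a chain ring of length $k$, and let $n\to\infty$ with fixed parity.
Then $\kappa>0$ and
\[
  p_n\sim\kappa\,q^{-n/2}.
\]
The total variation distance between the equilibrium law of $Z_m$ and the
uniform law on all submodules of $R^n$ tends to $0$. For $|z|=1$, $z\ne1$, and a
fixed choice of $z^{1/2}$,
\begin{equation}\label{eq:char}
  \bE_\infty\big[z^{\ell(Z_m)-kn/2}\big]\longrightarrow
  \frac{(t)_\infty^2}{\Theta_1}\sum_{y\in\Z+n/2}
  \frac{t^{hy^2+y}\,(z^{hy}-z^{-hy-1})}{(zt;t)_\infty\,(z^{-1};t)_\infty}.
\end{equation}
\end{bigthm}

\begin{remark}
The right side of~\eqref{eq:char} is the normalized Weyl--Kac character of an
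integrable $\widehat{\mathfrak{sl}}_2$-module, namely $L(k\Lambda_0)$ for even
$n$ and $L(k\Lambda_1)$ for odd $n$. The length of the ring is the level of the
module.
\end{remark}

The next result describes the passage from the bottom of the complex to the
equilibrium. Let $T_m=\beta_0+\dots+\beta_{m-1}$ be the total homology below
degree $m$.

\begin{bigthm}\label{thm:C}
Let $R$ be a chain ring of length $k$, let $n\to\infty$ with fixed parity, and
let $m=m(n)\ge1$. Let $\Delta_m$ be the total variation distance between the law
of $Z_m$ and its equilibrium law.
\begin{enumerate}
\item If $m=O(q^{n/2})$, then $T_m-k\log_qm$ is tight. If $m=o(q^{n/2})$, then
also $\Delta_m\to1$.
\item If $mq^{-n/2}\to\infty$, then $\Delta_m\to0$,
$\bP[H_m\ne0]\sim\kappa q^{-n/2}$, and
\[
  \frac{T_m-kn/2}{m\,q^{-n/2}}\longrightarrow\kappa
  \quad\text{in probability.}
\]
\end{enumerate}
\end{bigthm}

One might expect homology to be exponentially rare over every Gorenstein ring,
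since exact complexes of rank $n$ always exist. This already fails when
$\fm^3=0$. Theorem~\ref{thm:B} covers $e\le1$, and our last result covers all
the remaining Gorenstein rings with $\fm^3=0$. Put
$Q(r,\delta)=r^2+r\delta+\delta^2$ and
\[
  \gamma=\frac{2\,(t)_\infty^3}{\sum_{r,\delta\in\Z}t^{Q(r,\delta)}}
  \sum_{a,a'\ge0}\ \sum_{\delta\in\Z}
  \frac{t^{Q(a-a',\delta)}}{(t)_a(t)_{a'}(t)_{a+\delta}}
  \left(1-\frac{(t)_\infty}{(t)_{a'-\delta}}\right).
\]

\begin{bigthm}\label{thm:D}
Let $R$ be Gorenstein with $\fm^3=0$, and let $n\to\infty$.
\begin{enumerate}
\item If $e=2$, then $0<\gamma<\infty$ and $p_n\sim\gamma/n$.
\item If $e\ge3$, then with $\bP_\infty$-probability $1-O(n^3q^{-n})$, all
entries of $A_m$ lie in $\fm$ and $H_m\cong\Fq^{(e-2)n}$.
\end{enumerate}
\end{bigthm}

\begin{remark}
The ring $\Fq[x,y]/(x^2,y^2)$ falls under (1), and the ring
$\Fq[x,y,z]/(xy,xz,yz,x^2-y^2,x^2-z^2)$ falls under (2). By
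Theorem~\ref{thm:A}, Theorems~\ref{thm:B} and~\ref{thm:D} also give the
asymptotic proportion of solutions of $AA'=0$ for which $\ker A\ne\im A'$. We do
not determine the speed of convergence to equilibrium when $e\ge2$.
\end{remark}

\subsection*{Related Work}
Theorem~A of~\cite{CZ} expresses the law of $\beta_m$ over a field as an
$m$-fold sum. Ginzburg and Pasechnik~\cite{GP} study a single uniform operator
$D$ with $D^2=0$ over $\Fq$. Ababneh and Kahle~\cite{AK} study finite complexes
of real vector spaces and find, in the cases they treat, that the total homology
is as small as the dimensions allow. We know of no earlier work on the model
of~\cite{CZ} as the degree grows.

The closest probabilistic results concern products of $m$ independent matrices.
Van Peski~\cite{VP} and Nguyen and Van Peski~\cite{NVP} show that the ranks
attached to the cokernel grow like $\log_pm$, and they determine the
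fluctuations. Theorem~\ref{thm:C}(1) is an analogue of that logarithmic growth.
The cokernel of a product can only grow, however, whereas even and odd homology
push a complex in opposite directions. This competition produces the
equilibrium. Our chain is also the random walk on a version of the directed
zero-divisor graph of a matrix ring, for which see~\cite{AM}.

The enumerative input to Theorem~\ref{thm:B} is known. The count of submodules
over a chain ring goes back to Birkhoff~\cite{Bi}. Its asymptotics at fixed
length were studied by Byrne, Horlemann, Khathuria and Weger~\cite{BHKW} through
$q$-multinomial coefficients, whose limits are related to characters;
see~\cite{SW}. Lemma~\ref{lem:series} is a character formula of Feigin and
Stoyanovsky~\cite{FS}, which we derive from an identity of Andrews~\cite{An} to
fix the normalization. The cases $e=1$, $e=2$ and $e\ge3$ are familiar from the
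growth of minimal resolutions and acyclic complexes over Gorenstein rings with
$\fm^3=0$; see Sj\"odin~\cite{Sj} and Christensen and Veliche~\cite{CV}.
Theorem~\ref{thm:D} is a probabilistic counterpart, and its proof does not use
those results.

\subsection*{Outline}
Section~2 collects facts about random submodules and one $q$-series identity.
Section~3 describes the equilibrium and proves Theorems~\ref{thm:A}
and~\ref{thm:B}. Theorem~\ref{thm:C} is proved in Section~4 and
Theorem~\ref{thm:D} in Section~5.

\section{Preliminaries}

The columns of $A_{m+1}$ are independent uniform elements of $Z_m$, so we need
to understand the submodule that such elements span. The letters $c$ and $C$
denote positive constants that depend only on $R$ and may change from line to
line.

\begin{lemma}\label{lem:gen}
Let $I$ be the span of $n$ independent uniform elements of a finite module $M$.
Then
\[
  \bP[I=M]=g(M),\qquad \bE\big[q^{d(M/I)}\big]=1+(q^{d(M)}-1)q^{-n}.
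\]
In particular, $1-g(M)\le q^{d(M)-n}$.
\end{lemma}

\begin{proof}
By Nakayama's lemma, $\bP[I=M]$ is the probability that a uniform
$d(M)\times n$ matrix over $\Fq$ has rank $d(M)$, which is $g(M)$. Next,
$q^{d(M/I)}$ counts the homomorphisms $M\to\Fq$ that vanish on $I$, and each
nonzero homomorphism does so with probability $q^{-n}$. The last claim follows
from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $R$ be Gorenstein. Then $|K|\,|K^\perp|=|R|^n$ and $K^{\perp\perp}=K$ for
every submodule $K\subseteq R^n$, and $|\ker A|=|\ker A^T|$ for every
$n\times n$ matrix $A$.
\end{lemma}

\begin{proof}
The functor $\Hom(-,R)$ preserves lengths by Matlis duality
\cite[\S3.2]{BH}, and $K^\perp\cong\Hom(R^n/K,R)$. This gives the first claim,
and the second follows because $K\subseteq K^{\perp\perp}$. Finally
$\ker A=(\im A^T)^\perp$, so $|\ker A|=|R|^n/|\im A^T|=|\ker A^T|$.
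\end{proof}

\begin{definition}
Let $R$ be a chain ring of length $k$ with $\fm=(\pi)$. The \textbf{shape} of a
finite module $M$ is the partition $\lambda(M)=(\lambda_1,\dots,\lambda_k)$ with
$\lambda_i=d(\pi^{i-1}M)$. We set $\lambda_{k+1}=0$ and
$\lambda^*_i=n-\lambda_{k+1-i}$, and write $\eps_i$ for the $i$-th unit vector.
\end{definition}

Thus $\lambda_i$ is the number of cyclic summands of $M$ of length at least $i$,
so that $d(M)=\lambda_1$ and $\ell(M)=\sum\lambda_i$. Since $\lambda_i$ is also
the dimension of the socle of $\pi^{i-1}M$, it cannot increase on passing to a
submodule.

\begin{lemma}\label{lem:shape}
Over a chain ring, $\lambda(\ker A)=\lambda(\im A)^*$ and
$\lambda(K^\perp)=\lambda(K)^*$. The submodules of $R^n$ of shape $\lambda$,
where $\lambda_1\le n$, form a single $\mathrm{GL}_n(R)$-orbit, of size
\[
  q^{\sum_i\lambda_i(n-\lambda_i)}\,
  \frac{(t)_n}{(t)_{n-\lambda_1}(t)_{\lambda_1-\lambda_2}\cdots
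  (t)_{\lambda_{k-1}-\lambda_k}(t)_{\lambda_k}}.
\]
\end{lemma}

\begin{proof}
The count is Birkhoff's formula; see \cite[Proposition~3]{BHKW}. The other
claims follow from the Smith normal form, since multiplication by $\pi^s$ on $R$
has a kernel of length $s$ and an image of length $k-s$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $R$ be a chain ring, and let $M$ have shape $\lambda$ with $\lambda_1\le n$.
Let $I$ be as in Lemma~\ref{lem:gen}, and put $\mu=\lambda(I)$.
\begin{enumerate}
\item[(a)] $\bE[t^{\mu_i}]\le t^{\lambda_i}+t^n$ for every $i$.
\item[(b)] $\bE[\ell(M/I)^2]\le2k^2q^{\lambda_1-n}$ and
$\bP[\ell(M/I)\ge2]\le q^{2(\lambda_1-n)}$.
\item[(c)] If $\lambda_i>\lambda_{i+1}$, then
$\bP[\mu=\lambda-\eps_i]\ge(t)_\infty\,q^{\lambda_i-n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiplication by $\pi^{i-1}$ sends the generators of $I$ to independent
uniform elements of $V=\pi^{i-1}M/\pi^iM$. Their span $U$ is a quotient of
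$\pi^{i-1}I$, so $\dim U\le\mu_i$. By Lemma~\ref{lem:gen},
\[
  \bE[t^{\mu_i}]\le t^{\lambda_i}\,\bE|V/U|\le t^{\lambda_i}(1+q^{\lambda_i-n}).
\]

(b) With $d=d(M/I)$ we have $\ell(M/I)^2\le k^2d^2\le2k^2(q^d-1)$, so
Lemma~\ref{lem:gen} gives the first bound. Every submodule of $M$ has at most
$q^{\lambda_1}$ maximal submodules. Hence $M$ has at most $q^{2\lambda_1}$
submodules of colength two, and each contains $I$ with probability $q^{-2n}$.

(c) Decompose $M$ into cyclic summands. There are
$q^{\lambda_i}-q^{\lambda_{i+1}}$ homomorphisms $f\colon M\to\Fq$ that vanish on
the summands of length less than $i$ but not on all those of length $i$. Given
$f$, choose a summand $Rv$ of length $i$ with $f(v)\ne0$. Subtracting multiples
of $v$ from the other generators of length at least $i$ gives a new
decomposition in which $f$ vanishes on every summand except $Rv$. So $\ker f$
has shape $\lambda-\eps_i$. The number of distinct kernels is
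$(q^{\lambda_i}-q^{\lambda_{i+1}})/(q-1)\ge q^{\lambda_i-1}$, and each equals
$I$ with probability $q^{-n}g(\ker f)\ge q^{-n}(t)_\infty$.
\end{proof}

Fix the parity of $n$. For $x_1\ge\dots\ge x_k$ in $\Z+n/2$ and $j\in\{0,1\}$,
define
\[
  \omega(x)=\frac{t^{x_1^2+\dots+x_k^2}}
  {(t)_{x_1-x_2}\cdots(t)_{x_{k-1}-x_k}},\qquad
  S_j(z)=\sum_x\omega(x)\,t^{jx_k}z^{x_1+\dots+x_k}.
\]

\begin{lemma}\label{lem:series}
For $|z|=1$ and $z\ne1$,
\[
  S_j(z)=(-1)^n\sum_{y\in\Z+n/2}
  \frac{t^{hy^2+(j+1)y}\,(z^{hy}-z^{-hy-j-1})}{(zt;t)_\infty(z^{-1};t)_\infty}.
\]
Moreover, $S_j(1)=(-1)^n\,\Theta_{j+1}/(t)_\infty^2$.
\end{lemma}

\begin{proof}
Let $i=k+1-j$. The identity of Andrews~\cite{An} behind the Andrews--Gordon
identities states that
\begin{multline*}
  \sum_{\lambda_1\ge\dots\ge\lambda_k\ge0}
  \frac{v^{\lambda_1+\dots+\lambda_k}\,
  t^{\lambda_1^2+\dots+\lambda_k^2+j\lambda_k}}
  {(t)_{\lambda_1-\lambda_2}\cdots(t)_{\lambda_{k-1}-\lambda_k}(t)_{\lambda_k}}\\
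  =\sum_{a\ge0}(-1)^av^{(k+1)a}\,t^{(2k+3)a(a+1)/2-ia}\,
  \frac{1-v^it^{(2a+1)i}}{(t)_a\,(vt^{a+1};t)_\infty}.
\end{multline*}
Substitute $v=zt^{-n}$, $\lambda_l=n/2+x_l$ and $a=n/2+y$. With
$(u;t)_r=(u;t)_\infty/(ut^r;t)_\infty$, every integer $r$ satisfies
\[
  (zt^{1-r};t)_\infty=(-z)^r\,t^{-r(r-1)/2}\,(z^{-1};t)_r\,(zt;t)_\infty .
\]
Use this with $r=n-a$, and divide both sides by $z^{kn/2}t^{jn/2-kn^2/4}$. The
result is
\[
  \sum_x\frac{\omega(x)\,t^{jx_k}z^{\sum x_l}}{(t)_{n/2+x_k}}
  =(-1)^n\sum_{y}\frac{z^{hy}\,t^{hy^2+(j+1)y}\,(1-z^it^{(2y+1)i})}
  {(t)_{n/2+y}\,(zt;t)_\infty\,(z^{-1};t)_{n/2-y}}.
\]
For fixed $z$ we have $1/(z^{-1};t)_{n/2-y}=O(t^{-y^2})$, uniformly in $n$.
Since $h\ge3$, we may let $n\to\infty$ with fixed parity by dominated
convergence. Replacing $y$ by $-y-1$ in the terms that contain $z^i$ gives the
first formula. The second follows on letting $z\to1$.
\end{proof}

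\section{The Homology in Equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $(A,A')$ be uniform among the pairs with $AA'=0$. The conditional law of
$A'$ given $A$ is the transition rule of our chain. So the uniform law is the
limiting law of $(A_m,A_{m+1})$ exactly when $A$ and $A'$ have the same law. A
matrix $M$ is the first entry of $|\ker M|^n$ pairs and the second entry of
$|\ker M^T|^n$ pairs. If $R$ is Gorenstein, these numbers agree by
Lemma~\ref{lem:dual}.

Conversely, suppose that they always agree. Take $n\ge e$, and let the first row
of $M$ generate $\fm$ and the other rows be zero. Then
$|\ker M|=|R|^n/|\fm|=q|R|^{n-1}$, while $|\ker M^T|=|\soc R|\,|R|^{n-1}$. Hence
$R$ is Gorenstein.

Now let $R$ be Gorenstein. By Lemma~\ref{lem:dual}, $\ker A=K$ if and only if
the rows of $A$ generate $K^\perp$. The number of pairs with $\ker A=K$ is
therefore
\[
  |K^\perp|^n\,g(K^\perp)\,|K|^n=|R|^{n^2}g(K^\perp).
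\]
This gives the law of $Z_m$, and~\eqref{eq:pn} follows from
Lemma~\ref{lem:gen}.
\end{proof}

\begin{proposition}\label{prop:shape}
Let $R$ be a chain ring, and put $x_i=\lambda_i(Z_m)-n/2$. As $n\to\infty$ with
fixed parity, the equilibrium law of $x$ converges to $\omega/S_0(1)$, together
with all exponential moments. The same holds if $Z_m$ is replaced by a uniformly
random submodule of $R^n$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shape}, the number of submodules with a given $x$ is
\[
  q^{kn^2/4}\,\omega(x)\cdot\frac{(t)_n}{(t)_{n/2-x_1}(t)_{n/2+x_k}},
\]
and each of them has $g(K^\perp)=(t)_n/(t)_{n/2+x_k}$. Both quotients are
bounded uniformly in $n$ and $x$, and both have positive limits that do not
depend on $x$. Since $\omega(x)\le Ct^{\sum x_i^2}$, the claims follow from
Theorem~\ref{thm:A} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
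The equilibrium law and the uniform law are both uniform given the shape, so the
claim about total variation follows from Proposition~\ref{prop:shape}. The left
side of~\eqref{eq:char} tends to $S_0(z)/S_0(1)$, which Lemma~\ref{lem:series}
evaluates. If $K$ has shape $\lambda$, then
\[
  1-g(K)=1-\prod_{i=n-\lambda_1+1}^{n}(1-t^i)
  =\frac{q^{\lambda_1-n}}{q-1}+O\big(q^{-n}+q^{2(\lambda_1-n)}\big).
\]
Hence $p_n=q^{-n/2}\,\bE_\infty[q^{x_1}]/(q-1)+O(q^{-n})$. The weight $\omega$
is invariant under $x\mapsto(-x_k,\dots,-x_1)$, so
\[
  \bE_\infty[q^{x_1}]\longrightarrow S_1(1)/S_0(1)=\Theta_2/\Theta_1>0.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:moments}
In the setting of Theorem~\ref{thm:B}, $\bE_\infty[\beta_m^2]=O(q^{-n/2})$ and
$\bE_\infty[\beta_m]\sim\kappa q^{-n/2}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:step}(b) and Proposition~\ref{prop:shape} give the first claim,
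and also $\bP_\infty[\beta_m\ge2]=O(q^{-n})$. By the Cauchy--Schwarz inequality,
$\bE_\infty[\beta_m]-p_n=O(q^{-3n/4})$.
\end{proof}

The case $k=1$ of the above proofs gives the following statement about the
original model.

\begin{corollary}
Let $R=\Fq$, and let $n\to\infty$ with fixed parity. With $x$ and $y$ ranging
over $\Z+n/2$,
\[
  \bP_\infty\Big[\rank A_m=\frac n2+x\Big]\to\frac{q^{-x^2}}{\sum_yq^{-y^2}},
  \qquad
  q^{n/2}p_n\to\frac{\sum_yq^{-y^2-y}}{(q-1)\sum_yq^{-y^2}}.
\]
\end{corollary}

\section{Proof of Theorem C}

In this section $R$ is a chain ring of length $k$, and
$N=\lceil q^{n/2}\rceil$. Until the final proof, the initial matrix $A_0$ is
arbitrary. The conditional law of $\lambda(B_m)$ depends only on
$\lambda(Z_m)$, and $\lambda(Z_{m+1})=\lambda(B_m)^*$. So the shapes
$\lambda(Z_m)$ form a Markov chain. They determine the $\beta_m$, because
\begin{equation}\label{eq:beta}
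  \beta_m=\ell(Z_m)+\ell(Z_{m+1})-n\,\ell(R).
\end{equation}
Two steps of this chain consist of a move down and a move up:
\begin{equation}\label{eq:downup}
  \lambda(Z_m)\ \ge\ \lambda(B_m)=\lambda(Z_{m+1})^*\ \le\
  \lambda(B_{m+1})^*=\lambda(Z_{m+2}),
\end{equation}
where the inequalities hold coordinatewise.

We control these moves with the function $\Phi(M)=\sum_it^{\lambda_i(M)}$. It
bounds the shape on both sides, since
\begin{equation}\label{eq:twosides}
  q^{-\lambda_k(Z_m)}\le\Phi(B_m),\qquad
  q^{\lambda_1(Z_{m+1})-n}\le\Phi(B_m).
\end{equation}
Together with Lemma~\ref{lem:step}(b), the second inequality gives
\begin{equation}\label{eq:betaPhi}
  \bP[H_{m+1}\ne0]\le\bE[\beta_{m+1}]\le C\,\bE[\Phi(B_m)].
\end{equation}

\begin{proposition}\label{prop:drift}
For every $A_0$, the following bounds hold.
\begin{enumerate}
\item[(a)] $\bE[\Phi(B_m)]\le\Phi(Z_0)+k(m+1)t^n$ for even $m$.
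\item[(b)] $\bE[\Phi(B_m)]\le C\,(\Phi(Z_0)+1/N)$ for even $m$.
\item[(c)] $\bE[\Phi(B_m)]\le C\,(1/(m+1)+1/N)$ for all $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:step}(a), a move down increases the expectation of $\Phi$ by
at most $kt^n$. A move up never increases $\Phi$. This proves (a).

We now quantify the gain from a move up. Let $\mu=\lambda(B_m)$, suppose that
$\mu_k<n$, and let $i$ be the least index with $\mu_i=\mu_k$. Apply
Lemma~\ref{lem:step}(c) to $Z_{m+1}$, which has shape $\mu^*$, at the index
$k+1-i$. It shows that $\lambda(Z_{m+2})=\mu+\eps_i$ with probability at least
$ct^{\mu_k}$, and this move lowers $\Phi$ by $(1-t)t^{\mu_k}$. Since
$\Phi(B_m)\le kt^{\mu_k}$, there is a constant $0<c_0\le k^{-2}$ such that
\[
  \bE[\Phi(Z_{m+2})\mid\mu]\le\Phi(B_m)-c_0\Phi(B_m)^2+t^n.
\]
The term $t^n$ makes this true for $\mu_k=n$ as well. By Jensen's inequality,
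$\phi_s=\bE[\Phi(B_{2s})]$ satisfies
\[
  \phi_{s+1}\le\phi_s-c_0\phi_s^2+(k+1)t^n.
\]
Define $\theta>0$ by $c_0\theta^2=2(k+1)t^n$, so that $\theta\le C/N$ and
$(k+1)t^n\le\theta$. If $\phi_s<\theta$, then $\phi_{s+1}\le2\theta$. If
$\phi_s\ge\theta$, then $\phi_{s+1}\le\phi_s-c_0\phi_s^2/2$, and so
$1/\phi_{s+1}\ge1/\phi_s+c_0/2$. By induction,
\[
  \phi_s\le\max\big\{2\theta,\ (1/\phi_0+c_0s/2)^{-1}\big\}.
\]
As $\phi_0\le\min\{k,\Phi(Z_0)+kt^n\}$, this proves (b), and (c) for even $m$.
For odd $m$, start the chain at $A_1$.
\end{proof}

\begin{proposition}\label{prop:mix}
For all large $n$ and every $A_0$, the total variation distance between the law
of $\lambda(Z_m)$ and its equilibrium law is at most $C\exp(-cm/N)$.
\end{proposition}

\begin{proof}
Put $X_s=\lambda(Z_{2s})$. By~\eqref{eq:twosides},
Proposition~\ref{prop:drift}(c) and Markov's inequality, there is a constant
$L\ge1$ such that, from any start, $X_N$ lies in the box
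\[
  \mathcal B=\{\lambda:|\lambda_i-n/2|\le L\text{ for all }i\}
\]
with probability at least $1/2$.

Suppose that $X_s=\lambda\in\mathcal B$. By~\eqref{eq:downup} and
Lemma~\ref{lem:gen}, $X_{s+1}=\lambda$ with probability at least $1-C/N$. Each
shape $\lambda\pm\eps_i$ in $\mathcal B$ is reached with probability at least
$c/N$: apply Lemma~\ref{lem:step}(c) to one of the two moves, and require the
other to be trivial.

Let $\lambda^0$ have all parts equal to $\lfloor n/2\rfloor$. Any
$\lambda\in\mathcal B$ is joined to $\lambda^0$ by $r\le k(L+1)$ such unit
moves. Indeed, we can repeatedly lower the last part that is too large, and then
repeatedly raise the first part that is too small. Summing over the times of
these moves gives
\[
  \bP[X_{2N}=\lambda^0\mid X_N=\lambda]\ge
  \binom Nr\Big(\frac cN\Big)^r\Big(1-\frac CN\Big)^{N-r},
\]
which is bounded below for large $n$. So $\bP[\lambda(Z_{4N})=\lambda^0]\ge c$
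from every start. Doeblin's coupling argument now bounds the distance by
$(1-c)^{\lfloor m/4N\rfloor}$.
\end{proof}

\begin{corollary}\label{cor:mix}
Let $Y_m$ be either $\beta_m$ or the indicator of $H_m\ne0$. For all large $n$,
every $A_0$ and every $m\ge N$,
\[
  \big|\bE[Y_m]-\bE_\infty[Y_m]\big|\le CN^{-1}\exp(-cm/N).
\]
\end{corollary}

\begin{proof}
The function $f(\lambda)=\bE[Y_N\mid\lambda(Z_0)=\lambda]$ lies between $0$ and
$C/N$, by~\eqref{eq:betaPhi} and Proposition~\ref{prop:drift}(c). Apply
Proposition~\ref{prop:mix} to $\bE[Y_m]=\bE[f(\lambda(Z_{m-N}))]$.
\end{proof}

\begin{proposition}\label{prop:var}
For all large $n$ and every finite set $J$ of odd degrees, the variance of
$\sum_{j\in J}\beta_j$ in equilibrium is at most $C|J|/N$.
\end{proposition}

\begin{proof}
Let $i<j$ be odd, and put $\xi=q^{\lambda_1(Z_i)-n}$. Then
$\Phi(Z_{i+1})\le k\xi$, because $B_i\subseteq Z_i$. Start the chain at
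$A_{i+1}$. Since $j-1$ and $i+1$ have the same parity, \eqref{eq:betaPhi} and
Proposition~\ref{prop:drift}(b) give
\[
  \bE_\infty[\beta_j\mid A_0,\dots,A_{i+1}]\le C(\xi+1/N).
\]
By Lemma~\ref{lem:step}(b) and Proposition~\ref{prop:shape},
\[
  \bE_\infty[\beta_i\beta_j]\le C\,\bE_\infty[\xi(\xi+1/N)]\le C/N^2.
\]
Use this bound when $j-i\le N$. When $j-i>N$, use Corollary~\ref{cor:mix},
again started at $A_{i+1}$. Since $\bE_\infty[\beta_i]\le C/N$, in both cases
\[
  |\mathrm{Cov}(\beta_i,\beta_j)|\le CN^{-2}\exp(-c(j-i)/N).
\]
For each $i$ these terms sum to at most $C/N$. Corollary~\ref{cor:moments}
bounds the diagonal terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Now $A_0=0$, so $\ell(Z_0)=kn$ and $\Phi(Z_0)=kt^n$. Let $U_m$ be the sum of the
$\beta_j$ over odd $j<m$. For odd $m$, the alternating sum of~\eqref{eq:beta}
gives
\begin{equation}\label{eq:T}
  T_m=\ell(Z_m)+2U_m .
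\end{equation}
Since $T_m$ is nondecreasing in $m$, it suffices to prove the claims about $T_m$
for odd $m$.

(1) Let $m=O(N)$ be odd. By~\eqref{eq:twosides} and parts (a) and (c) of
Proposition~\ref{prop:drift},
\[
  \bE\big[q^{\lambda_1(Z_m)}\big]\le k(m+1),\qquad
  \bE\big[q^{-\lambda_k(Z_m)}\big]=O(1/m).
\]
So each $\lambda_i(Z_m)-\log_qm$ is tight. By~\eqref{eq:betaPhi} and
Proposition~\ref{prop:drift}(a), $\bE[U_m]\le Cm^2q^{-n}=O(1)$.
Now~\eqref{eq:T} shows that $T_m-k\log_qm$ is tight.

Suppose that $m=o(N)$. For odd $m$ we have just seen that
$\lambda_1(Z_m)-n/2\to-\infty$ in probability. For even $m$, the inequality
$\lambda_k(Z_m)\ge n-\lambda_1(Z_{m+1})$ gives $\lambda_k(Z_m)-n/2\to+\infty$ in
probability. Both quantities are tight in equilibrium by
Proposition~\ref{prop:shape}, so $\Delta_m\to1$.

(2) Conjugating all the matrices by a fixed element of $\mathrm{GL}_n(R)$
preserves the law of the complex, so $Z_m$ is uniform given its shape. Hence
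$\Delta_m\to0$ by Proposition~\ref{prop:mix}, and $\ell(Z_m)-kn/2$ is tight. The
claim about $\bP[H_m\ne0]$ follows from Corollary~\ref{cor:mix} and
Theorem~\ref{thm:B}.

Choose $m_0$ with $m_0/N\to\infty$ and $m_0/m\to0$. By~\eqref{eq:betaPhi} and
Proposition~\ref{prop:drift}(b), $\bE[U_{m_0}]\le Cm_0/N=o(m/N)$. By
Proposition~\ref{prop:mix}, the law of the whole sequence
$(\beta_j)_{j\ge m_0}$ is within $o(1)$ of its equilibrium law in total
variation. In equilibrium, $U_m-U_{m_0}$ has mean $(\kappa/2+o(1))\,m/N$ by
Corollary~\ref{cor:moments}, and variance $O(m/N)$ by
Proposition~\ref{prop:var}. Chebyshev's inequality gives $2U_mN/m\to\kappa$ in
probability, and~\eqref{eq:T} completes the proof.
\end{proof}

\section{Proof of Theorem D}

Let $R$ be Gorenstein with $\fm^3=0$ and $e\ge2$. Then $\fm^2\ne0$, since
otherwise the socle would be $\fm$. So $\fm^2=\soc R\cong\Fq$ and
$\ell(R)=e+2$, and multiplication is a nondegenerate bilinear form on
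$V=\fm/\fm^2$. We evaluate~\eqref{eq:pn} by sorting the submodules of $R^n$ into
classes.

\begin{definition}
For $K\subseteq R^n$, let $a$ be the dimension of the image of $K$ in
$(R/\fm)^n$. Define $b$ and $w$ by
\[
  \ell(K\cap\fm^2R^n)=a+b,\qquad \ell(K)=(e+2)a+b+w.
\]
The \textbf{class} of $K$ is $(a,b,w)$. We also put
\[
  a'=n-a-b,\qquad w'=eb-w,\qquad D=a+w,\qquad D'=a'+w'.
\]
\end{definition}

Note that $D+D'=n+(e-1)b$. By Lemma~\ref{lem:dual},
$(K\cap\fm^2R^n)^\perp=K^\perp+\fm R^n$, and likewise with $K$ and $K^\perp$
exchanged. Comparing lengths shows that $K^\perp$ has class $(a',b,w')$.

\begin{proposition}\label{prop:count}
The classes that occur are those with $a,a',b,w,w'\ge0$. The number of
submodules in such a class is
\begin{equation}\label{eq:count}
  q^E\,\frac{(t)_n\,(t)_{eb}}{(t)_a(t)_{a'}(t)_b(t)_w(t)_{w'}},\qquad
  E=DD'+(e+1)aa'+b(a+a').
\end{equation}
Each of them satisfies $D\le d(K)\le D+b$ and $d(K^\perp)\ge D'$. The proportion
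with $d(K)>D$ is at most $q^{b-ew}$, and the proportion with $d(K^\perp)>D'$ is
at most $q^{b-ew'}$.
\end{proposition}

\begin{proof}
Lifting a basis of the image of $K$ in $(R/\fm)^n$ gives a free direct summand
$F$ of $R^n$ of rank $a$ with $F\subseteq K$. Identify $R^n/F$ with $R^{n-a}$.
Then $K\cong F\oplus\bar K$, where $\bar K=K/F\subseteq\fm R^{n-a}$. Put
\[
  U=\bar K\cap\fm^2R^{n-a}\subseteq\Fq^{n-a},
\]
and let $W$ be the image of $\bar K$ in
$\fm R^{n-a}/\fm^2R^{n-a}=V\otimes\Fq^{n-a}$. The socle of $K$ is
$K\cap\fm^2R^n$ and that of $\bar K$ is $U$, so $\dim U=b$. Hence $\dim W=w$.

Let $\supp W$ be the smallest subspace $U'$ with $W\subseteq V\otimes U'$. Since
the form on $V$ is nondegenerate, $\fm\bar K=\supp W$. Therefore
$W\subseteq V\otimes U$, all five parameters are nonnegative, and
\begin{equation}\label{eq:dK}
  d(K)=a+w+b-\dim\supp W.
\end{equation}

Conversely, fix $F$, $U$ and $W\subseteq V\otimes U$, and let $\widetilde W$ be
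the preimage of $W$ in $\fm R^{n-a}$. Then $\widetilde W/U$ is killed by $\fm$.
The possible $\bar K$ correspond to the complements of the $a'$-dimensional
subspace $\fm^2R^{n-a}/U$ in this vector space, so there are $q^{wa'}$ of them.
Each $a$-dimensional subspace of $\Fq^n$ lifts to
$|\fm|^{a(n-a)}$ summands $F$. Each $K$ contains
$|\Hom(F,\bar K)|=q^{a(b+w)}$ such summands, since they are the graphs of the
homomorphisms $F\to\bar K$. So the class has
\[
  \qbin na\qbin{n-a}b\qbin{eb}w\;q^{(e+1)a(n-a)+wa'-a(b+w)}
\]
members. The Gaussian coefficient with entries $u,v$ equals
$q^{v(u-v)}(t)_u/((t)_v(t)_{u-v})$, and substituting this
gives~\eqref{eq:count}.

The bounds on $d(K)$ follow from~\eqref{eq:dK}. If all the above choices are
made uniformly, then $K$ is uniform in its class. The space $U$ has fewer than
$q^b$ hyperplanes $U'$, and for each of them $W\subseteq V\otimes U'$ with
probability at most $q^{-ew}$. This bounds the proportion with $d(K)>D$. The
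claims about $K^\perp$ follow because $K\mapsto K^\perp$ is a bijection onto the
class $(a',b,w')$.
\end{proof}

The quotient in~\eqref{eq:count} lies between two positive constants, so
everything depends on where $E$ is largest. For $e=2$ the maximum is attained
along a whole segment of classes. For $e\ge3$ the constraint $d(K^\perp)\le n$
selects a single class.

\begin{proof}[Proof of Theorem~\ref{thm:D}(1)]
Let $e=2$, and put $r=a-a'$ and $\delta=w-b=b-w'$. A class is determined by
$(b,r,\delta)$, and also by $(a,a',\delta)$. We have $D+D'=n+b$,
$D-D'=r+2\delta$ and $a+a'=n-b$. Hence
\[
  E=\frac{(n+b)^2-(r+2\delta)^2}4+\frac{3(n-b)^2-3r^2}4+b(n-b)
  =n^2-Q(r,\delta),
\]
which does not depend on $b$. Also $n-D=a'-\delta$ and $n-D'=a+\delta$.

Call $K$ \emph{exceptional} if $d(K)>D$ or $d(K^\perp)>D'$. By
Proposition~\ref{prop:count}, a class contains at most
\begin{equation}\label{eq:exc}
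  Cq^{n^2}\,t^{Q(r,\delta)-2|\delta|+b}
\end{equation}
exceptional submodules. Every other member has
$g(K^\perp)=(t)_n/(t)_{a+\delta}$ and $g(K)=(t)_n/(t)_{a'-\delta}$. The size of
the class times $(t)_n/(t)_{a+\delta}$ equals $q^{n^2}t^{Q(r,\delta)}\rho$,
where
\[
  \rho=\frac{(t)_n^2\,(t)_{2b}}
  {(t)_a(t)_{a'}(t)_{a+\delta}\,(t)_b(t)_{b+\delta}(t)_{b-\delta}}\le C.
\]

We first treat the denominator of~\eqref{eq:pn}. Since $Q$ is positive definite,
the sum of~\eqref{eq:exc} over all classes is $O(q^{n^2})$. For fixed
$(r,\delta)$, the parameter $b$ runs over the integers with
$|\delta|\le b\le n-|r|$ and $b\equiv n-r\pmod 2$. There are $n/2+O(1)$ of them,
and $\rho\to(t)_\infty^{-3}$ uniformly for $\sqrt n\le b\le n-\sqrt n$. By
dominated convergence in $(r,\delta)$,
\begin{equation}\label{eq:den}
  \sum_Kg(K^\perp)\sim\frac{n\,q^{n^2}}{2\,(t)_\infty^3}
  \sum_{r,\delta\in\Z}t^{Q(r,\delta)}.
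\end{equation}

We turn to the numerator. If $b\le n/4$, then
\[
  d(K)-n\le D+b-n=\frac{3b-n+r}2+\delta\le-\frac n8+\frac r2+\delta.
\]
By Lemma~\ref{lem:gen}, these classes contribute $O(nq^{n^2-n/8})$. The sum
of~\eqref{eq:exc} over the classes with $b>n/4$ is $O(q^{n^2-n/4})$. Therefore
\[
  q^{-n^2}\sum_Kg(K^\perp)(1-g(K))
  =o(1)+\sum_{\substack{\text{classes}\\ b>n/4}}t^{Q(a-a',\delta)}\,\rho\,
  \Big(1-\frac{(t)_n}{(t)_{a'-\delta}}\Big).
\]
By Lemma~\ref{lem:gen} again, the summand is at most
$Ct^{Q(a-a',\delta)+a'-\delta}$, which is summable over $a,a'\ge0$ and
$\delta\in\Z$. For fixed $(a,a',\delta)$ we have
$\rho\to1/((t)_a(t)_{a'}(t)_{a+\delta})$. So the right side converges to the
triple sum in the definition of $\gamma$, and that sum is finite. Its terms are
nonnegative, and the term with $a=a'=\delta=0$ is positive. Dividing
by~\eqref{eq:den} gives $np_n\to\gamma$.
\end{proof}

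\begin{proof}[Proof of Theorem~\ref{thm:D}(2)]
Let $e\ge3$ and $n\ge2$. Only classes with $D'\le n$ have positive equilibrium
probability, since otherwise $g(K^\perp)=0$. The class
\[
  \mathcal C=(0,\,n,\,(e-1)n)
\]
has $D'=n$ and $E=(e-1)n^2$. We claim that every other class with $D'\le n$ has
$E\le(e-1)n^2-n$. Put $s=a+a'=n-b$. Since $aa'\le s^2/4$ and $s\le n$,
\[
  E\le DD'+sn+\frac{e-3}4\,s^2\le DD'+\frac{e+1}4\,sn.
\]
There are three cases.
\begin{itemize}
\item Suppose that $s=0$. Then $D'=n-j$ for some $j\ge1$, and
\[
  E=(n-j)\big((e-1)n+j\big)\le(e-1)n^2-n.
\]
\item Suppose that $s\ge1$ and $(e-1)b\ge n$. Then $D'\le n\le(D+D')/2$, so
$DD'\le(e-1)bn$. Hence
\[
  E\le(e-1)n^2-\frac{3e-5}4\,sn\le(e-1)n^2-n.
\]
\item Suppose that $(e-1)b<n$. Then $D+D'<2n$, so $DD'\le n(D+D')/2$. Since
$(e+1)/4\le(e-1)/2$,
\[
  E\le\frac{n^2}2+\frac{e-1}2\,(b+s)n=\frac{en^2}2\le(e-1)n^2-n.
\]
\end{itemize}
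This proves the claim.

There are $O(n^3)$ classes, so those other than $\mathcal C$ contribute
$O(n^3q^{(e-1)n^2-n})$ to $\sum_Kg(K^\perp)$. By Proposition~\ref{prop:count},
all but a proportion $q^{n-en}$ of the members of $\mathcal C$ have
$g(K^\perp)=(t)_n$, so $\mathcal C$ contributes at least $cq^{(e-1)n^2}$. By
Theorem~\ref{thm:A}, both $Z_m$ and $Z_{m+1}$ lie in $\mathcal C$ with
$\bP_\infty$-probability $1-O(n^3q^{-n})$.

Suppose that they do. Since $a=a'=0$, both $Z_m$ and $Z_m^\perp$ are contained
in $\fm R^n$. The rows of $A_m$ lie in $Z_m^\perp$, so its entries lie in
$\fm$. Next, $\ell(Z_m)=\ell(Z_{m+1})=en$, so $\ell(B_m)=2n$ and
$\beta_m=(e-2)n$. Finally, $B_m$ is generated by $n$ elements, so
$\ell(\fm B_m)\ge n$. As $\fm B_m\subseteq\fm^2R^n$, which has length $n$, we
get $\fm Z_m\subseteq\fm^2R^n=\fm B_m$. Thus $\fm$ kills $H_m$, and
$H_m\cong\Fq^{(e-2)n}$.
\end{proof}

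\begin{thebibliography}{99}

\bibitem{AK} A.~Ababneh and M.~Kahle,
\emph{Random chain complexes of real vector spaces}, arXiv:2602.10783.

\bibitem{AM} S.~Akbari and A.~Mohammadian,
\emph{On zero-divisor graphs of finite rings},
J. Algebra \textbf{314} (2007), 168--184.

\bibitem{An} G.~E. Andrews,
\emph{An analytic generalization of the Rogers--Ramanujan identities for odd
moduli}, Proc. Natl. Acad. Sci. USA \textbf{71} (1974), 4082--4085.

\bibitem{Bi} G.~Birkhoff,
\emph{Subgroups of abelian groups},
Proc. London Math. Soc. (2) \textbf{38} (1935), 385--401.

\bibitem{BH} W.~Bruns and J.~Herzog,
\emph{Cohen--Macaulay Rings}, Cambridge University Press, 1993.

\bibitem{BHKW} E.~Byrne, A.-L. Horlemann, K.~Khathuria and V.~Weger,
\emph{Density of free modules over finite chain rings}, arXiv:2106.09403.

\bibitem{CZ} M.~J. Catanzaro and M.~J. Zabka,
\emph{A model for random chain complexes}, arXiv:1901.00964.

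\bibitem{CV} L.~W. Christensen and O.~Veliche,
\emph{Acyclicity over local rings with radical cube zero}, arXiv:math/0605574.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi,
\emph{On random graphs I}, Publ. Math. Debrecen \textbf{6} (1959), 290--297.

\bibitem{FS} B.~L. Feigin and A.~V. Stoyanovsky,
\emph{Quasi-particles models for the representations of Lie algebras and
geometry of flag manifold}, arXiv:hep-th/9308079.

\bibitem{GP} V.~L. Ginzburg and D.~V. Pasechnik,
\emph{Random chain complexes}, arXiv:1602.08538.

\bibitem{LM} N.~Linial and R.~Meshulam,
\emph{Homological connectivity of random 2-complexes},
Combinatorica \textbf{26} (2006), 475--487.

\bibitem{NVP} H.~H. Nguyen and R.~Van Peski,
\emph{Rank fluctuations of matrix products and a moment method for growing
groups}, arXiv:2409.03099.

\bibitem{SW} A.~Schilling and S.~O. Warnaar,
\emph{Supernomial coefficients, polynomial identities and $q$-series},
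Ramanujan J. \textbf{2} (1998), 459--494.

\bibitem{Sj} G.~Sj\"odin,
\emph{The Poincar\'e series of modules over Gorenstein rings with $\fm^3=0$},
Preprint 2, Stockholms Universitet, 1979.

\bibitem{VP} R.~Van Peski,
\emph{Local limits in $p$-adic random matrix theory}, arXiv preprint, 2023.

\end{thebibliography}
\end{document}
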